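# A direct proof of parallel reclaiming under global EDF and the GFB test

Claude

*Autonomous unpublished manuscript*

## Abstract

CPU reservations protect real-time tasks from one another, and reclaiming lets a task use bandwidth that the others leave idle. Abeni, Lipari, Parri and Sun showed that their parallel reclaiming rule preserves all deadlines of constant bandwidth servers under global EDF on $m$ identical processors, provided that the total bandwidth is at most $m-(m-1)U_{\max}$. Their proof introduces infinitesimal auxiliary jobs and applies a comparison theorem for uniform multiprocessors. This report proves the same theorem directly from the server rules, using one potential function and no external result. An example shows that the same bandwidth condition does not suffice for their sequential rule when tie-breaking and processor assignment are arbitrary.

## 1 Introduction

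A reservation grants a task a budget of processor time in each period. Because tasks often need less than they reserve, it is useful to charge the running tasks at a reduced rate while others are idle. Such a discount must preserve *temporal isolation*: no behaviour of the tasks may cause a reservation to miss a deadline.

Abeni, Lipari, Parri and Sun [1] proposed two discounts for global scheduling. *Parallel reclaiming* shares the idle bandwidth equally among the processors, whereas *sequential reclaiming* keeps a separate account on each processor. Their main theorem [1, Theorem 4] states that parallel reclaiming preserves temporal isolation whenever the servers pass the utilisation test of Goossens, Funk and Baruah (GFB) [9].

This report gives a short proof of that theorem. The *lag* of a server measures how far it has fallen behind a steady consumption of its budget. The proof follows the quantity

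$$\text{sum of the lags}\;+\;(m-1)\times\text{largest lag}.$$

It starts at zero and cannot increase while it is positive, yet a deadline miss would make it positive.

Section 2 reviews earlier work. Sections 3 and 4 fix the model, the server rules and the admission test, and Section 5 states the reclaiming rules. Section 6 contains the proof, followed by the example for sequential reclaiming. Section 7 concludes.

## 2 Related work

The Constant Bandwidth Server (CBS) is due to Abeni and Buttazzo [2], and was carried over to multiprocessors by Baruah, Goossens and Lipari [4]. Reclaiming by slowing the consumption of budgets comes from the GRUB algorithm of Lipari and Baruah [11]. The closest predecessor of parallel reclaiming is M-CASH, by Pellizzoni and Caccamo [12], which has a similar rule for aperiodic tasks.

The proof in [1], which credits its technique to the analyses of GRUB and M-CASH, has four stages:

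1. Each server is matched, through its virtual time, with a dedicated slower processor.
2. The idle time of these processors is filled with "micro-jobs" of infinitesimal length.
3. The enlarged job set is shown to be schedulable by invoking a work-comparison lemma and an EDF theorem from [9].
4. The execution of the micro-jobs is identified with the discount in the budget rule.

The results invoked in the third stage go back to Phillips, Stein, Torng and Wein [13] and to Funk, Goossens and Baruah [8]. Bonifaci et al. [5, Lemma 1] give another short argument of this kind, for processors of constant speed.

The proof below replaces all four stages, including the imported results, by one slope estimate on the actual schedule. It needs no second platform, auxiliary jobs or infinitesimal time slices.

Its ingredients have well-known sources. Lag is standard in proportionate-fair scheduling [3], and for a server it is a rescaled difference between real time and GRUB's virtual time. Summing lags over the jobs due by a fixed deadline is the approach of Devi and Anderson [7]. The observation that a ready job either runs or finds all $m$ processors busy is Graham's [10], and it also drives [13]. Indeed, the potential used here is $m$ times Graham's list-scheduling bound, with lags in place of processing times. The contribution of this report is to use that expression as an invariant of the server rules. It can then be checked instant by instant, so a varying consumption rate requires no extra work.

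## 3 System model and definitions

There are $n$ tasks and $m$ identical unit-speed processors. Each task is a sequence of jobs and runs on at most one processor at a time. Arrival times and execution times are arbitrary, subject to the usual condition that only finitely many jobs arrive in a bounded interval.

Task $i$ is handled by a *server* $S_i$ with period $P_i>0$, bandwidth $U_i\in(0,1]$ and maximum budget $Q_i=U_iP_i$. Write $U=\sum_i U_i$ and $U_{\max}=\max_i U_i$. The server maintains a remaining budget $q_i$ and a deadline $d_i$.

The scheduler is preemptive global EDF (G-EDF). It runs the $m$ contending servers with the earliest deadlines, or all contending servers if there are fewer than $m$. Ties and the assignment of servers to processors are resolved arbitrarily.

## 4 Background

### 4.1 Server rules

A server is *inactive*, *contending*, *non-contending* or *recharging*. In the last three states it is *active*, and $U_{\mathrm{act}}(t)$ denotes the total bandwidth of the active servers. Every server starts inactive. The transitions are those of [1, Section 4.1], regrouped as follows.

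- **R1.** If a job arrives at time $t$ for an inactive server, the server becomes contending, with $q_i\leftarrow Q_i$ and $d_i\leftarrow t+P_i$.
- **R2.** A server that completes its last pending job becomes non-contending. A non-contending server that receives a job becomes contending. Neither change affects $q_i$ or $d_i$.
- **R3.** A contending server with $q_i=0$ becomes recharging.
- **R4.** At time $t=d_i$ a recharging server becomes contending, with $q_i\leftarrow Q_i$ and $d_i\leftarrow t+P_i$.
- **R5.** A non-contending server becomes inactive as soon as $q_i\ge U_i(d_i-t)$.

Rules R1 and R4 each start a *server job*, with budget $Q_i$ and deadline $d_i$. The budget decreases only while the server runs, at a rate given in Section 5.

An *event* is an arrival, a completion or a transition, and scheduling decisions are taken at events. A bounded interval contains finitely many events. Indeed, the number of arrivals bounds the number of completions and of uses of R1, R2 and R5. For each server, R3 and R4 alternate, and uses of R4 are at least $P_i$ apart.

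**Definition 1.** Server $S_i$ *misses a deadline* at time $D$ if it is active with $d_i=D$ just before $D$, and $q_i(D^-)>0$.

If there is no miss, then by the deadline of every server job the server has either finished its pending work or consumed its entire budget. The consumption rates below are at most 1, so in the second case it has executed for at least $Q_i$ time units.

### 4.2 Admission control test

The servers pass the GFB test if

$$U\le m-(m-1)U_{\max}. \tag{1}$$

Only this inequality is taken from [9]. Its sufficiency for G-EDF is not assumed.

## 5 Reclaiming rules

### 5.1 Parallel reclaiming

The reclaimable bandwidth is

$$U_{\mathrm{inact}}(t)=U_0+\sum_{S_i\text{ inactive}}U_i,\qquad 0\le U_0\le m-(m-1)U_{\max}-U. \tag{2}$$

The constant $U_0$ is unreserved bandwidth made available from the start. Its range is non-empty exactly when (1) holds, and the endpoints are the two initialisations considered in [1]. A running server consumes its budget according to

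$$\frac{dq_i}{dt}=-\max\{U_i,\,r(t)\},\qquad r(t)=1-\frac{U_{\mathrm{inact}}(t)}{m}. \tag{3}$$

Since $U_{\mathrm{inact}}=U_0+U-U_{\mathrm{act}}$, the upper bound on $U_0$ gives

$$m\,r(t)\;\ge\;U_{\mathrm{act}}(t)+(m-1)U_{\max}\;\ge\;0. \tag{4}$$

The proof needs only (4) and the fact that $r$ is constant between events. It therefore also covers any smaller counter updated at events, such as one that omits the servers that have never been activated.

### 5.2 Sequential reclaiming

Here each processor $p$ has its own counter $U_{\mathrm{inact}}[p]$. While a server is inactive, its bandwidth is counted on the processor where it last ran. A server running on $p$ consumes its budget at rate $\max\{U_i,\,1-U_{\mathrm{inact}}[p]\}$. This rule is used only in Section 6.2.

## 6 Proof of correctness

### 6.1 Proof for parallel reclaiming

**Theorem 1** ([1, Theorem 4]). *Let servers obeying R1–R5 be scheduled by G-EDF on $m$ identical processors. If (1) holds and budgets are consumed by parallel reclaiming (2)–(3), then no server misses a deadline.*

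*Proof.* Suppose otherwise, and let $D$ be the time of the first miss. At a time $t<D$, call $S_i$ *urgent* if it is active and $d_i\le D$. Define the lags and the potential by

$$
\ell_i(t)=\begin{cases}q_i-U_i(d_i-t)&\text{if $S_i$ is urgent,}\\[2pt] 0&\text{otherwise,}\end{cases}
\qquad\quad
\Phi(t)=\sum_i\ell_i(t)+(m-1)\max_i\ell_i(t).
$$

**Step 1: $\Phi$ starts at zero and ends positive.** Initially all servers are inactive, so $\Phi=0$. An active server that reaches a deadline earlier than $D$ has no budget left, and is at once recharged or made inactive. Hence, just before $D$, every urgent server has $d_i=D$, and so $\ell_i(D^-)=q_i(D^-)\ge0$. The inequality is strict for the server that misses. Thus $\Phi(D^-)>0$.

**Step 2: $\Phi$ never jumps upwards.** Under R1 and R4, the lag of the server is zero both before and after the transition. Rules R2 and R3 leave it unchanged. Rule R5 replaces a non-negative lag by zero. So no event increases a lag, and therefore none increases $\Phi$.

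**Step 3: between events, $\Phi$ does not increase where it is positive.** The lags are affine between events. We can therefore cut $[0,D)$ at finitely many points so that, inside each piece, there is no event and a fixed server $S_k$ has the largest lag. On each piece $\Phi$ is affine.

Consider a time inside a piece at which $\Phi>0$. Then $\ell_k>0$, so $S_k$ is urgent. It is also contending: a non-contending server has $q_k<U_k(d_k-t)$ by R5, and a recharging server has $q_k=0$ and $t<d_k$.

Put $x_i=1$ if $S_i$ is urgent and running, and $x_i=0$ otherwise. Either $S_k$ is running, or G-EDF is running $m$ servers with deadlines at most $d_k\le D$, all of which are urgent. In both cases

$$\sum_i x_i+(m-1)x_k\ge m. \tag{5}$$

By (3), an urgent server has $\ell_i'\le U_i-r\,x_i$, and every other server has $\ell_i'=0$. Using (5) and (4),

$$
\Phi'\;\le\;U_{\mathrm{act}}+(m-1)U_k-r\Big(\sum_i x_i+(m-1)x_k\Big)
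\;\le\;U_{\mathrm{act}}+(m-1)U_{\max}-m\,r\;\le\;0.
$$

By Steps 2 and 3, $\Phi$ cannot become positive either at a cut point or inside a piece. This contradicts Step 1. ∎

The argument includes equality in (1) and the case $U_{\max}=1$. With the constant rate $r=1$, inequality (4) follows directly from (1), so the same proof also establishes the GFB test for servers without reclaiming.

### 6.2 An example for sequential reclaiming

Step 3 relies on the bound $r$ being valid on every processor. Sections 5.2 and 6.2 of [1] assert, outside the numbered theorems, that (1) also suffices for sequential reclaiming. With arbitrary tie-breaking and processor assignment, this is false.

Take $m=2$ and five servers:

| Server | $Q_i$ | $P_i$ | $U_i$ |
|---|---|---|---|
| $S_1,S_2,S_3$ | 1 | 4 | $1/4$ |
| $S_4$ | 6 | 24 | $1/4$ |
| $S_5$ | 2 | 4 | $1/2$ |

Then $U=3/2=2-U_{\max}$, so (1) holds with no bandwidth to spare. Let each server first run a short job alone on processor 1 and become inactive, and then reset the clock to 0. The subsequent arrivals are as follows:

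- $S_4$ receives a job of length 100 at time 0.
- $S_1$ and $S_2$ receive jobs of length 1 at times $0,4,\dots,20$.
- $S_3$ and $S_5$ receive jobs of lengths 1 and 2, respectively, at time 20.

In each of the five periods of length 4 in $[0,20)$, servers $S_1$ and $S_2$ occupy both processors for one time unit. Let $S_4$ run on processor 1 for the other three units. Since $S_3$ and $S_5$ are inactive, $U_{\mathrm{inact}}[1]\ge3/4$, and $S_4$ is charged at rate $1/4$. Its budget at time 20 is therefore $6-15/4=9/4$.

At time 20 all five servers are contending with deadline 24, so both counters are zero and the rate is 1. This remains so until time 24, because a server with an exhausted budget stays active until its deadline. Break the ties in the order $S_4,S_1,S_2,S_3,S_5$. Then $S_4$ holds one processor until time $22.25$, and $S_1,S_2,S_3$ hold the other until time 23. Thus $S_5$ executes for only $1.75<Q_5$ time units before its deadline.

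The example concerns the abstract rule under the GFB test. The separate result on sequential reclaiming [1, Theorem 5] assumes a variant of the test of Bertogna, Cirinei and Lipari [6], and is not examined here.

## 7 Conclusions

Under G-EDF and the GFB test, the correctness of parallel reclaiming follows from two facts about the actual schedule. No server transition increases a lag, and whenever some lag is positive, the urgent servers consume budget fast enough to keep $\Phi$ from growing. The example shows that per-processor discounts with the same total do not give this guarantee. It would be useful to know which restrictions on processor assignment restore it.
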